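# An adaptive sampling scheme with the optimal competitive exponent for increasing losses under arbitrary copulas

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of $l=\Pr\{L(\boldsymbol U)>\gamma\}$, where $\boldsymbol U$ follows a known $d$-dimensional copula and the continuous, strictly increasing loss $L$ is accessible only through evaluations. The dimension $d\ge2$ and the relative accuracy are fixed. For a given problem, let $Q$ be the least expected number of evaluations of a randomized procedure that may be tailored to that problem but must remain accurate for every such loss. We construct one unbiased adaptive scheme whose expected number of evaluations is at most $Q^{\lfloor d/2\rfloor}$ times a polynomial in $\log(1/l)$, for every copula, loss and threshold. We prove that no scheme has a smaller exponent. Thus a single scheme can be optimal on every problem, up to logarithmic factors, if and only if $d\le3$. In every fixed dimension, our scheme is logarithmically efficient whenever any such procedure is, and this property has a geometric characterization.

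**Keywords:** rare event simulation, copula, adaptive sampling, instance optimality, logarithmic efficiency, communication complexity

## 1. Introduction

An efficient rare event estimator is usually designed for one loss function and one family of distributions. A design that overlooks one of the ways in which the event can occur may fail badly (Glasserman and Wang, 1997). General-purpose methods try to learn the sampling distribution from evaluations of the loss instead. It is then natural to ask how much a general method must lose against a method designed for the problem at hand.

Park *et al.* (2024) considered a strictly increasing function of a random vector with known marginals and known copula. They extended the inverse transform likelihood ratio method of Kroese and Rubinstein (2004), tuning beta marginals and a Gaussian copula by cross entropy. Their analysis concerns the termination of the tuning, and efficiency is examined numerically. They expected their method to deteriorate under strong tail dependence, and they left that case and the case of nondecreasing losses for further research.

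The efficiency proofs known to us need additional structure. Nagaraj *et al.* (2016) used dominating points under Gaussian copulas. Cheng *et al.* (2025) proved efficiency of tilted samplers for corner events under several parametric copulas. Deo and Murthy (2021) obtained a logarithmically efficient black-box sampler for asymptotically homogeneous losses, under regular variation conditions on the input.

Another line of work relies on monotonicity. A point at which the loss is below the threshold excludes its whole lower orthant. This was exploited by de Rocquigny (2009) and by Bousquet (2012), who sampled from the remaining region for independent uniform inputs. Arief *et al.* (2021) used the same observation to estimate conservative bounds. For monotone functions of one variable, Gaillard *et al.* (2023) gave an approximation algorithm that is optimal among deterministic algorithms for each function, up to logarithmic factors.

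In this paper, we determine the price of generality for the problem of Park *et al.* (2024), with no condition on the copula. The dimension $d\ge 2$ and the accuracy are fixed, and cost is the expected number of loss evaluations. The benchmark $Q$ is the cost of the best procedure chosen after the copula, loss and threshold are given. That procedure is only required to remain accurate if the loss is replaced by another continuous, strictly increasing one. We prove that a single explicit scheme has cost at most

$$
c\,Q^{\lfloor d/2\rfloor}\,\bigl(1+\log(1/l)\bigr)^{2d+1} \tag{1.1}
$$

on every problem, where $c$ depends only on the dimension and the accuracy. We also prove that **the exponent $\lfloor d/2\rfloor$ cannot be lowered by any scheme**. In particular, the method need not be chosen case by case to obtain logarithmic efficiency in this black-box setting. From dimension four on, however, a polynomial loss on some problems is unavoidable.

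Several of our tools come from other fields. The benchmark follows the notion of instance optimality (Fagin *et al.*, 2003) and is an analogue of randomized certificate complexity (Aaronson, 2008). The scheme combines sampling from the remaining region with the gamma estimator of Huber (2017) and with dyadic boxes. Abo Khamis *et al.* (2016) used such boxes to compete with an unknown box cover in database joins. The comparison with $Q$ uses $\varepsilon$-nets (Haussler and Welzl, 1987) in the manner of shallow cuttings (Matoušek, 1992). The optimality proof is a reduction from communication complexity, as in Blais *et al.* (2012). Its copula is built from a biased long code, a device used by Dinur and Safra (2005).

Section 2 defines the benchmark and the scheme. Section 3 proves (1.1), and Section 4 proves that its exponent is optimal. Section 5 treats standard copulas, including tail dependent ones, and Section 6 concludes.

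## 2. Method

### 2.1. Problem statement

As in Park *et al.* (2024), we absorb the marginal quantile functions into the loss. Thus $\boldsymbol U$ takes values in $D=(0,1)^d$ and has a copula $C$ as its cdf. Its law $\mu$ need not have a density. Vectors are compared componentwise. For a loss $L:D\to\mathbb R$ and a threshold $\gamma$, put

$$
A=\{\boldsymbol u\in D:L(\boldsymbol u)>\gamma\},\qquad l=l(L)=\mu(A),\qquad \Lambda=1+\log(1/l),\qquad h=\lfloor d/2\rfloor .
$$

We always assume $d\ge2$ and $l>0$. Points of $D\setminus A$ are called *safe*. Unless stated otherwise, $c$ denotes a positive constant that depends only on $d$ and may change between occurrences.

A loss is *admissible* if it is continuous and $L(\boldsymbol u)<L(\boldsymbol u')$ whenever $\boldsymbol u\le\boldsymbol u'$ and $\boldsymbol u\ne\boldsymbol u'$. Park *et al.* (2024) also require $L(\boldsymbol u)\to\infty$ as $\max_i u_i\to1$. All theorems below remain true, with the same proofs, if this is added to the definition.

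A *procedure* knows $C$ and $\gamma$ and may use random numbers and unlimited computation. It observes the exact values of $L$ at points that it chooses adaptively and measurably, and then returns a number. We write $N$ for its number of evaluations. It is *reliable* if, for every admissible loss with $l>0$, it returns a number in $[l/2,2l]$ with probability at least $3/4$. For an admissible $L$, define

$$
Q=Q(C,L,\gamma)=\max\Bigl\{1,\ \inf_{\text{reliable procedures}}E_L[N]\Bigr\}. \tag{2.1}
$$

The infimum is taken after $L$ is fixed. A competing procedure may therefore have the value of $l$ and the zero-variance distribution for $L$ built into it. Reliability only prevents it from returning this value without checking that it is appropriate.

For a sequence of problems with $l\to0$, *logarithmic efficiency* means that a fixed relative accuracy is reached at expected cost $l^{-o(1)}$.

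### 2.2. Covers of the safe region

For a finite set $S\subset D$, let

$$
\Omega(S)=\{\boldsymbol u\in D:\ \text{there is no }\boldsymbol y\in S\text{ with }\boldsymbol u\le\boldsymbol y\}.
$$

If $L$ is nondecreasing and all points of $S$ are safe, then $A\subset\Omega(S)$. Checking $S$ takes $|S|$ evaluations. After that, sampling from $\mu(\cdot\mid\Omega(S))$ hits $A$ once in $\mu(\Omega(S))/l$ trials on average. We therefore define the *covering index*

$$
\kappa=\inf\Bigl\{|S|+\frac{\mu(\Omega(S))}{l}:\ S\text{ finite and safe}\Bigr\}. \tag{2.2}
$$

It satisfies $1\le\kappa\le1/l$.

### 2.3. The proposed scheme

The scheme keeps a safe set $\hat S$ and samples from $\mu$ conditioned on $\Omega(\hat S)$. The likelihood ratio $\mu(\Omega(\hat S))$ enters the estimator through a clock $T$. After a safe sample, the scheme tests one further point, obtained by rounding the sample upward on a random dyadic grid. Put $m(t)=\lceil2\log_2(2+t)\rceil$.

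**Algorithm 1: Sampling with random upward rounding**

**Require:** copula $C$, loss $L$, threshold $\gamma$, integer $r\ge3$.

1. Set $\hat S=\emptyset$ and $T=0$.
2. Repeat the following until $r$ hits have been recorded.
   - Add to $T$ an exponential variable with rate $\mu(\Omega(\hat S))$.
   - Draw $\boldsymbol U$ from $\mu(\cdot\mid\Omega(\hat S))$. If $L(\boldsymbol U)>\gamma$, record a hit.
   - Otherwise draw $J_1,\dots,J_d$ independently and uniformly from $\{1,\dots,m(T)\}$, and set $V_i=2^{-J_i}\lceil2^{J_i}U_i\rceil$. If $\boldsymbol V\in D$ and $L(\boldsymbol V)\le\gamma$, add $\boldsymbol V$ to $\hat S$.
3. Return $\hat l=(r-1)/T$.

The rounding is essential. Under the countermonotone copula, for example, the lower orthant of a sample has probability zero, so storing the safe samples themselves would gain nothing.

In round $n$, the set $\Omega(\hat S)$ is a union of cells of a rectangular grid with at most $n^d$ cells. The probability of each cell follows from $2^d$ values of $C$. Hence $n$ rounds take $O(n^{d+2})$ *operations*, where we count an evaluation of $L$ or $C$, an arithmetic step, and a draw from $\mu$ restricted to a rectangle as one operation each.

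## 3. Efficiency of the proposed scheme

We first show that Algorithm 1 does nearly as well as every safe set $S$, although it knows neither $S$ nor $l$.

**Theorem 1.** *Let $C$ be any copula and let $L$ be nondecreasing and Borel measurable, with $l>0$. At termination, $lT$ has the gamma distribution with shape $r$ and rate $1$. In particular,*

$$
E[\hat l]=l,\qquad \operatorname{Var}(\hat l)=\frac{l^2}{r-2}.
$$

*The hits are independent draws from $\mu(\cdot\mid A)$. For every finite safe set $S$ and every integer $p\ge1$,*

$$
\bigl(E[N^p]\bigr)^{1/p}\le c_{d,p}\Bigl(|S|(\Lambda+\log r)^{2d}+r\,\frac{\mu(\Omega(S))}{l}\Bigr). \tag{3.1}
$$

**Proof:** Take a Poisson process on $(0,\infty)\times D$ with intensity $dt\otimes\mu$. Give a point at time $t$ an independent mark $\boldsymbol J$, uniform on $\{1,\dots,m(t)\}^d$. Read the points in time order, retaining only those in the current set $\Omega(\hat S)$. By the strong Markov property, this realizes Algorithm 1.

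No point of $A$ is ever discarded. Thus the final value of $T$ is the time of the $r$th point in $A$. This gives the laws of $T$ and of the hits, and the moments of $\hat l$ follow from the gamma density. Moreover, the marked points outside $A$, which alone determine $\hat S$, are independent of $T$. We condition on $T=\tau$ and put $M=m(\tau)$.

For $\boldsymbol y\in S$, write $y_i^{(j)}=2^{-j}\lfloor2^jy_i\rfloor$, so that $y_i^{(0)}=0$. For a vector $\boldsymbol j$ of positive integers, define

$$
B(\boldsymbol y,\boldsymbol j)=\prod_{i=1}^d\bigl(y_i^{(j_i-1)},\,y_i^{(j_i)}\bigr].
$$

The $i$th factor is either empty or a dyadic interval of length $2^{-j_i}$. Suppose that a retained point lies in this box and has mark $\boldsymbol j$. Then $\boldsymbol V$ is the top vertex of the box. Since $\boldsymbol V\le\boldsymbol y$, it is safe, and the whole box is removed from $\Omega(\hat S)$.

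Every retained safe point $(t,\boldsymbol U)$ with $t\le\tau$ is of one of three kinds.

(i) $\boldsymbol U\in\Omega(S)$. The number of these points is at most a Poisson variable with mean at most $\tau\mu(\Omega(S))$.

(ii) $y_i^{(m(t))}<U_i\le y_i$ for some $\boldsymbol y\in S$ and some $i$. The marginals are uniform, so the number of these points is at most a Poisson variable with mean at most

$$
d|S|\int_0^\infty2^{-m(t)}\,dt\le d|S|/2 .
$$

(iii) $\boldsymbol U\in B(\boldsymbol y,\boldsymbol j)$ for some $\boldsymbol y\in S$ and some $\boldsymbol j$ with $\max_ij_i\le m(t)$. There are at most $|S|M^d$ such pairs $(\boldsymbol y,\boldsymbol j)$. Fix one. A point is retained or discarded before its mark is read. Hence each point counted for this pair has mark $\boldsymbol j$ with conditional probability at least $M^{-d}$, and it is then the last one counted. The count for the pair is therefore dominated by a geometric variable with mean $M^d$.

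A Poisson or geometric variable with mean $a$ has $p$-norm at most $c_p(1+a)$. Each safe round uses at most two evaluations. By Minkowski's inequality,

$$
\bigl(E[N^p\mid T]\bigr)^{1/p}\le c_{d,p}\bigl(r+T\mu(\Omega(S))+|S|\,m(T)^{2d}\bigr).
$$

Each moment of $lT/r$ is bounded uniformly in $r$. Also $m(T)\le c\{\Lambda+\log r+\log(1+lT/r)\}$ and $\mu(\Omega(S))\ge l$. Taking the $p$-norm over $T$ proves (3.1). □

By Chebyshev's inequality, Algorithm 1 is reliable for $r\ge18$.

We next show that every cheap reliable procedure yields a good safe set. For $\boldsymbol z\in[0,1)^d$, let $O_{\boldsymbol z}=\{\boldsymbol u\in D:u_i>z_i\text{ for all }i\}$. We use the bound on the number of maximal empty orthants in the following form; see also Klamroth *et al.* (2015).

**Theorem 2.** (Kaplan *et al.*, 2008) *If $S\subset D$ has at most $n$ points, $n\ge1$, then $\Omega(S)$ is a union of at most $cn^h$ sets $O_{\boldsymbol z}$, where each $z_i$ is either $0$ or the $i$th coordinate of a point of $S$.*

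General position is not needed here. Ties can be broken by a small upward perturbation of $S$, and the representation passes to the limit.

The following theorem also applies to procedures that only report a conservative bound on $l$.

**Theorem 3.** *Let $L$ be admissible and let $q,K\ge1$. Suppose that a procedure has two properties.*

*(a) For every admissible $L'$ with $l(L')>0$, it returns a number at least $l(L')$ with probability at least $3/4$.*

*(b) On $L$, it has $E_L[N]\le q$ and returns a number at most $Kl$ with probability at least $3/4$.*

*Then there is a safe set $S$ with*

$$
|S|\le c\,q\log(2q),\qquad \mu(\Omega(S))\le c\,Kl\,\{q\log(2q)\}^h .
$$

**Proof:** Let $\nu(B)$ be the expected number of evaluations in a Borel set $B$ during a run on $L$. Let $\nu_0$ be the restriction of $\nu$ to the safe points. Both measures have mass at most $q$. We claim that

$$
\nu_0(O_{\boldsymbol z})<1/2\quad\Longrightarrow\quad\mu(O_{\boldsymbol z})\le Kl. \tag{3.2}
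$$

Suppose that (3.2) fails for some $\boldsymbol z$. Since $\nu$ is finite, there is $\eta>0$ such that $B=O_{\boldsymbol z}\cap\{L<\gamma+\eta\}$ has $\nu(B)<1/2$. For $M>0$, define

$$
L'(\boldsymbol u)=\max\Bigl\{L(\boldsymbol u),\ \min\Bigl(\gamma+\frac\eta d\sum_iu_i,\ \ L(\boldsymbol u)+M\min_i(u_i-z_i)^+\Bigr)\Bigr\}.
$$

Maxima and minima of two admissible functions are admissible, so $L'$ is admissible. It equals $L$ outside $O_{\boldsymbol z}$ and on $\{L\ge\gamma+\eta\}$, hence everywhere outside $B$. At each point of $O_{\boldsymbol z}$, it exceeds $\gamma$ once $M$ is large. We can thus choose $M$ with $l(L')>Kl$.

Run the procedure on $L$ and on $L'$ with the same random numbers. The runs coincide unless the first evaluates a point of $B$, which has probability less than $1/2$. By (b), the output on $L'$ is at most $Kl<l(L')$ with probability greater than $1/4$. This contradicts (a) and proves (3.2).

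If $\nu_0(D)<1/2$, then (3.2) with $\boldsymbol z=\boldsymbol 0$ shows that $S=\emptyset$ suffices. Otherwise let $S$ consist of $n>d$ independent draws from $\nu_0/\nu_0(D)$. There are $(n+1)^d$ rules that form $\boldsymbol z$ by taking each coordinate from one of the draws or setting it to $0$. Fix a rule and condition on the draws that it uses. If $\nu_0(O_{\boldsymbol z})\ge1/2$, the other draws all miss $O_{\boldsymbol z}$ with probability at most $e^{-(n-d)/(2q)}$.

For $n=\lceil cq\log(2q)\rceil$ with $c$ large enough, $(n+1)^de^{-(n-d)/(2q)}<1$. Hence, for some realization of $S$, every orthant formed by such a rule and disjoint from $S$ has $\nu_0$-measure less than $1/2$. The orthants of Theorem 2 lie in $\Omega(S)$, so they are disjoint from $S$. By (3.2), each has probability at most $Kl$. Summing over them completes the proof. □

**Theorem 4.** *For every copula, threshold and admissible loss with $l>0$, Algorithm 1 satisfies*

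$$
E[N]\le c\bigl\{Q\Lambda(\Lambda+\log r)^{2d}+r(Q\Lambda)^h\bigr\}. \tag{3.3}
$$

*In particular, (1.1) holds for fixed $r$. Moreover,*

$$
Q\le c\,\kappa\Lambda^{2d},\qquad \kappa\le c\,(Q\Lambda)^h. \tag{3.4}
$$

*For any sequence of such problems in a fixed dimension with $l\to0$, the following are equivalent:*

*(i) $Q=l^{-o(1)}$;*

*(ii) $\kappa=l^{-o(1)}$;*

*(iii) Algorithm 1 with $r=18$ uses $l^{-o(1)}$ operations in expectation.*

*The equivalence also holds with $\Lambda^{O(1)}$ in place of $l^{-o(1)}$.*

**Proof:** Algorithm 1 with $r=18$ is reliable. Equation (3.1) therefore gives the first inequality in (3.4). With $S=\emptyset$ it also gives $Q\le c/l$, so $\log(4Q)\le c\Lambda$.

Choose a reliable procedure with $E_L[N]\le2Q$ and double its output. Theorem 3 applies with $q=2Q$ and $K=4$. It gives a safe set with $|S|\le cQ\Lambda$ and $\mu(\Omega(S))\le cl(Q\Lambda)^h$. Substituting this set into (3.1) and (2.2) proves (3.3) and the second inequality in (3.4).

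By (3.4), (i) implies (ii). Equation (3.1) with $p=d+2$ bounds the expected number of operations by $c(\kappa\Lambda^{2d})^{d+2}$, so (ii) implies (iii). Finally, (iii) implies (i) by (2.1). □

For $d=2,3$ we have $h=1$. In these dimensions, $Q$, $\kappa$ and the expected number of evaluations of Algorithm 1 with $r=18$ agree up to powers of $\Lambda$ on every problem.

## 4. Optimality of the exponent

The exponent $h$ entered through a count of orthants, and one might hope that a better scheme could avoid it. We show that this is impossible. We construct a family of losses for which a single reliable procedure must decide whether two sets intersect, while each loss with disjoint sets has a cheap procedure of its own.

**Theorem 5.** (Kalyanasundaram and Schnitger, 1992; Razborov, 1992) *Suppose that two players with shared random numbers hold sets $a,b\subset\{1,\dots,m\}$, one each. A protocol that decides whether $a\cap b=\emptyset$, with error probability at most $1/3$ on every input, must exchange at least $c_0m$ bits in the worst case, where $c_0>0$ is an absolute constant.*

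We also need an inequality of hypercontractive type (compare Ahlswede and Gács, 1976), which we prove directly. Call a random vector in $\{0,1\}^h$ *free* if its entries are independent Bernoulli$(\alpha)$ variables. Call it *exclusive* if it equals each unit vector with probability $\alpha$ and is zero otherwise. The entries have the same marginal law in both cases.

**Theorem 6.** *Let $0<\alpha\le1/(48h)$ and $\theta=1-24h\alpha$. Let $X^1,\dots,X^h$ be the rows of a finite random binary matrix with independent columns, each free or exclusive. Then, for all sets $W_1,\dots,W_h$,*

$$
\Pr\{X^s\in W_s\text{ for all }s\}\le\prod_{s=1}^h\Pr\{X^s\in W_s\}^{\theta}.
$$

**Proof:** Put $p=1/\theta$. We show that for nonnegative functions $f_s$,

$$
E\prod_sf_s(X^s)\le\prod_s\|f_s(X^s)\|_p. \tag{4.1}
$$

It suffices to treat one column. Indeed, apply the one-column inequality to the last column, conditionally on the others. This replaces each $f_s$ by its $p$-norm in the last variable, and induction completes the argument. For a free column, (4.1) follows from $\|f_s\|_1\le\|f_s\|_p$.

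For an exclusive column, we may assume $f_s(0)=1$ by continuity and homogeneity. Put

$$
t_s=\alpha(f_s(1)-1)\ge-\alpha,\qquad v_s=\frac{|t_s|}{1+t_s},\qquad \omega(v)=\frac{v^2}{\alpha+v}.
$$

Then $\|f_s\|_1=1+t_s$, and the left side of (4.1) is $1+\sum_st_s$. Let $P=\sum_st_s^+$ and $M=\sum_st_s^-\le1/2$. Since $\prod_s(1+t_s)\ge(1+P)(1-M)$,

$$
\log\frac{1+\sum_st_s}{\prod_s(1+t_s)}\le\frac{PM}{(1+P)(1-M)}\le2\sum_{s:\,t_s<0}\ \sum_{s':\,t_{s'}>0}v_sv_{s'}.
$$

In each term $v_s\le2\alpha$. With $v=\max(v_s,v_{s'})$, we get

$$
v_sv_{s'}\le v\min(v,2\alpha)\le3\alpha\,\omega(v)\le3\alpha\{\omega(v_s)+\omega(v_{s'})\}.
$$

Each index occurs in at most $h$ terms, so

$$
\log\Bigl(1+\sum_st_s\Bigr)\le\sum_s\bigl\{\log\|f_s\|_1+6h\alpha\,\omega(v_s)\bigr\}. \tag{4.2}
$$

Now fix $s$, and put $g=f_s/\|f_s\|_1$ and $\beta=\alpha g(1)$. Then $|\beta-\alpha|=(1-\alpha)v_s$. Jensen's inequality under the density $g$ gives $\log\|g\|_p\ge(1-\theta)E[g\log g]$. Since $g\log g-g+1\ge0$ and $E[g]=1$, Taylor's formula yields

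$$
E[g\log g]\ge\beta\log\frac\beta\alpha-\beta+\alpha\ge\frac{(\beta-\alpha)^2}{2\max(\alpha,\beta)}\ge\frac{\omega(v_s)}4 .
$$

Hence $\log\|f_s\|_p\ge\log\|f_s\|_1+6h\alpha\,\omega(v_s)$. Together with (4.2), this proves (4.1). □

**Theorem 7.** *Fix $d\ge2$. For every sufficiently large $q$, there are a copula with a bounded density, a threshold, and a finite family $\mathcal L$ of admissible losses with the following properties.*

*(a) Each $L\in\mathcal L$ satisfies $q^{-h}/c\le l\le cq^{-h}$ and $Q\le cq$.*

*(b) Every reliable procedure satisfies*

$$
\max_{L\in\mathcal L}E_L[N]\ge\frac{q^h}{c\,(\log q)^{2h}}.
$$

*Consequently, if a reliable scheme has $E[N]=O(Q^{\rho}\Lambda^{\sigma})$ uniformly over all problems in dimension $d$, for fixed $\rho,\sigma\ge0$, then $\rho\ge\lfloor d/2\rfloor$.*

**Proof:** Set

$$
\alpha=\frac1{\log q},\qquad \lambda=4h\,3^he^{24h^2}q^{-h},\qquad m=\Bigl\lfloor\frac{\alpha^{2h}}{6\lambda}\Bigr\rfloor .
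$$

For large $q$, Theorem 6 applies, $\lambda<1/2$, and $m\ge q^h/\{c(\log q)^{2h}\}$.

*Step 1: the copula.* Draw $k$ uniformly from $\{1,\dots,m\}$. Given $k$, draw a binary matrix with rows $X^1,\dots,X^h$ and with one column for each subset $a\subset\{1,\dots,m\}$. The columns are independent. Column $a$ is free if $k\in a$ and exclusive otherwise. Whatever the value of $k$, each row has the product Bernoulli$(\alpha)$ law, which we denote by $\pi$.

Divide $(0,1)$ into intervals $I_x$ of length $\pi(x)$, one for each possible row $x$. Divide each $I_x$ into $m$ equal intervals $I_{x,1},\dots,I_{x,m}$. Given $k$ and the matrix, draw independently

$$
U_{2s-1}\ \text{uniformly on }I_{X^s,k},\qquad U_{2s}\ \text{uniformly on }1-I_{X^s,k},\qquad s=1,\dots,h.
$$

If $d$ is odd, let $U_d$ be an independent uniform variable. In each coordinate pair, an interval $I_{x,k}$ is selected with probability equal to its length. Hence the law of $\boldsymbol U$ is a copula, and its density is piecewise constant.

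*Step 2: the losses.* Form a grid on $[0,1]^d$. In coordinate $2s-1$ use the endpoints of the intervals $I_{x,k}$, in coordinate $2s$ use their reflections, and in an unpaired coordinate use $\{0,1\}$. For an interval $I$ with endpoints $t<t'$, put $e(I)=(t',1-t)$. Ignoring endpoints,

$$
e(I)\le e(I')\quad\Longleftrightarrow\quad I\subset I'. \tag{4.3}
$$

Call $I_{x,k}$ *active for $a$* if $k\in a$ and $x_a=1$. At a grid vertex $\boldsymbol v$, let $\chi_a(\boldsymbol v)=1$ if for every $s$ some interval $I$ active for $a$ satisfies $e(I)\le(v_{2s-1},v_{2s})$. Otherwise let $\chi_a(\boldsymbol v)=0$.

Let $G_{a,b}$ be the function that is multilinear on each grid cell and equals $\chi_a\chi_b$ at the vertices. It is continuous, nonnegative and nondecreasing. In the interior of a cell, it is positive exactly when $\chi_a\chi_b=1$ at the top vertex. By (4.3), almost surely,

$$
G_{a,b}(\boldsymbol U)>0\quad\Longleftrightarrow\quad k\in a\cap b\ \text{ and }\ X^s_a=X^s_b=1\text{ for all }s .
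$$

This event has probability zero if $a\cap b=\emptyset$, and at least $\alpha^{2h}/m\ge6\lambda$ otherwise. Define the admissible losses and the threshold by

$$
L_{a,b}(\boldsymbol u)=G_{a,b}(\boldsymbol u)+(u_1-1+\lambda)^+-\eta^2\sum_{i=1}^d\log(1-u_i),\qquad\gamma=\eta .
$$

As $\eta\downarrow0$, the indicator of $\{L_{a,b}>\gamma\}$ converges pointwise to that of $\{G_{a,b}>0\}\cup\{u_1>1-\lambda\}$. There are finitely many pairs $(a,b)$, so for small $\eta$,

$$
0.9\lambda\le l(L_{a,b})\le1.1\lambda\ \text{ if }a\cap b=\emptyset,\qquad l(L_{a,b})\ge5\lambda\ \text{ otherwise}. \tag{4.4}
$$

Let $\mathcal L=\{L_{a,b}:a\cap b=\emptyset\}$.

*Step 3: safe test points.* Fix disjoint sets $a,b$. Call a row $x$ *closed* if $x_ax_b=0$. Every $k$ lies outside $a$ or outside $b$, so one of these two columns is exclusive. Therefore at least $h-1$ of the rows $X^1,\dots,X^h$ are closed.

Call $I$ a *test interval* if it is any $I_{x,k}$, or if it is $I_x$ with $x$ closed. For at least one of the sets $a,b$, a given test interval contains no interval that is active for that set. Let $\boldsymbol v(s,I)$ be the grid vertex whose $s$th coordinate pair is $e(I)$ and whose other coordinates are $1$. By (4.3), $G_{a,b}(\boldsymbol v(s,I))=0$ for every test interval $I$. Put

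$$
\boldsymbol w=\Bigl(1-\lambda,\,1-\frac{\lambda}{4d},\dots,1-\frac{\lambda}{4d}\Bigr),\qquad \boldsymbol y(s,I)=\min\{\boldsymbol v(s,I),\boldsymbol w\}\in D,
$$

with the minimum taken componentwise. The first two terms of $L_{a,b}$ vanish at $\boldsymbol y(s,I)$. We fix $\eta$ so small that (4.4) holds and these finitely many points are safe for every disjoint pair $(a,b)$.

Let $\nu$ be the measure obtained by placing mass $q|I|$ at $\boldsymbol y(s,I)$ for each $s$ and each test interval $I$. Its total mass is at most $2hq$. We claim that every increasing Borel set $A'\subset D$ satisfies

$$
\nu(A')\le3\quad\Longrightarrow\quad\mu(A')\le1.5\lambda. \tag{4.5}
$$

To see this, define

$$
F_{s,k}=\{x:\boldsymbol y(s,I_{x,k})\in A'\},\qquad W_s=\{x\text{ closed}:\boldsymbol y(s,I_x)\in A'\}.
$$

If $\nu(A')\le3$, then $m^{-1}\sum_k\pi(F_{s,k})\le3/q$ and $\pi(W_s)\le3/q$ for every $s$.

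Suppose that $\boldsymbol U\in A'$ and $\boldsymbol U\le\boldsymbol w$. We have $\boldsymbol U\le\boldsymbol y(s,I)$ whenever $I\supset I_{X^s,k}$. Hence $X^s\in F_{s,k}$ for every $s$, and $X^s\in W_s$ for every closed row. Since at most one row is not closed, there is an $s$ such that $X^s\in F_{s,k}$ and $X^{s'}\in W_{s'}$ for all $s'\ne s$. Theorem 6, applied conditionally on $k$, and the concavity of $t\mapsto t^\theta$ give

$$
\Pr\{\boldsymbol U\in A',\,\boldsymbol U\le\boldsymbol w\}
\le\sum_{s=1}^h\frac1m\sum_{k=1}^m\pi(F_{s,k})^\theta\Bigl(\frac3q\Bigr)^{(h-1)\theta}
\le h\Bigl(\frac3q\Bigr)^{h\theta}\le\frac\lambda4 .
$$

The last step uses $q^{h(1-\theta)}=e^{24h^2}$. Since $\Pr\{\boldsymbol U\not\le\boldsymbol w\}\le5\lambda/4$, this proves (4.5).

*Step 4: proof of (a).* Let $A$ and $l$ belong to $L_{a,b}\in\mathcal L$. Consider the following procedure for an unknown admissible loss $L'$. Evaluate $L'$ at the points of a Poisson process with intensity $\nu$, and at four independent draws from $\mu(\cdot\mid A)$. If all the former values are at most $\gamma$ and all the latter exceed $\gamma$, return $l$. Otherwise run Algorithm 1 with $r=34$, whose failure probability is at most $1/8$.

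If $l(L')>2l$, then (4.4) and (4.5) give $\nu(\{L'>\gamma\})>3$, and the test passes with probability at most $e^{-3}$. If $l(L')<l/2$, it passes with probability at most $2^{-4}$. In the remaining case, $l$ is a correct answer. The procedure is therefore reliable. On $L_{a,b}$ the test always passes, so $Q\le2hq+4$. The bounds on $l$ follow from (4.4).

*Step 5: proof of (b).* Suppose that a reliable procedure has $E_L[N]\le n$ for all $L\in\mathcal L$. Two players holding arbitrary sets $a,b$ can run it on $L_{a,b}$ with shared random numbers. When it requests $L_{a,b}(\boldsymbol u)$, they exchange the values of $\chi_a$ and $\chi_b$ at the vertices of a grid cell containing $\boldsymbol u$. These $2^{d+1}$ bits determine the requested value exactly.

The players declare the sets disjoint if and only if the procedure stops within $20n$ evaluations with output less than $2.4\lambda$. By (4.4) and Markov's inequality, the error probability is at most $1/4+1/20$ for disjoint sets, and at most $1/4$ for intersecting sets. Theorem 5 gives $20n\,2^{d+1}\ge c_0m$, which proves (b).

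The last assertion follows on letting $q\to\infty$, because $\Lambda=O(\log q)$ on $\mathcal L$. □

Each problem in Theorem 7 can be solved by its own reliable procedure with $O(l^{-1/h})$ evaluations. Yet no single reliable procedure improves on crude Monte Carlo by more than a power of $\Lambda$ throughout the family.

## 5. Examples

The covering index can be bounded without locating the rare event. The next result includes the $t$, Gumbel and Clayton copulas, and it allows nondecreasing losses. It thus treats two of the cases left open by Park *et al.* (2024).

**Theorem 8.** *Let $C$ be a Gaussian or $t$ copula with nonsingular correlation matrix, an extreme-value copula, or an Archimedean copula whose generator is the Laplace transform of a positive random variable. Then*

$$
\kappa\le c_C\,\Lambda^{d-1}
$$

*for all nondecreasing Borel losses and all thresholds with $l>0$, where $c_C$ depends only on $C$. For fixed $r$, Algorithm 1 therefore has $E[N]=O(\Lambda^{3d-1})$, uniformly in the loss, the marginals and the threshold.*

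**Proof:** In each case we write $U_i=T_i(Y_i)$ with nondecreasing maps $T_i:\mathbb R\to(0,1)$. Tile $\mathbb R^d$ by half-open cubes of side $w$, put $\boldsymbol 1=(1,\dots,1)$, and call $\{B+jw\boldsymbol 1:j\in\mathbb Z\}$ a chain. Suppose that a finite family $\mathcal B$ of cubes lies in $n$ chains and satisfies

$$
\Pr\Bigl\{\boldsymbol Y\notin\bigcup\mathcal B\Bigr\}\le l,\qquad \Pr\{\boldsymbol Y\in B\}\le b\Pr\{\boldsymbol Y\in B+w\boldsymbol 1\},\quad B\in\mathcal B. \tag{5.1}
$$

In each chain, take the highest cube of $\mathcal B$ whose top vertex has a safe image, if there is one, and put that image in $S$. Let $B$ be the lowest cube of $\mathcal B$ in the chain whose top vertex has an unsafe image, if there is one. All cubes above $B$ in the chain map into $A$, so (5.1) gives $\Pr\{\boldsymbol Y\in B\}\le bl$. Consequently $\mu(\Omega(S))\le(2+nb)l$ and $\kappa\le2+n(1+b)$. It remains to obtain $b=O(1)$ and $n=O(\Lambda^{d-1})$.

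For the Gaussian copula, let $\boldsymbol Y$ be the underlying normal vector. Take $R=c_C\sqrt\Lambda$, $w=1/R$, and the cubes meeting $[-R,R]^d$. The gradient of the log density is $O(R)$ on these cubes and their shifts by $w\boldsymbol 1$. Thus $b=O(1)$ and $n=O((R/w)^{d-1})=O(\Lambda^{d-1})$.

For the $t$ copula, let $Y_i=\operatorname{arsinh}X_i$, where $\boldsymbol X$ is the underlying $t$ vector. The log density of $\boldsymbol X$ has gradient $O(1/(1+|\boldsymbol x|))$, and $\cosh y_i\le1+|\boldsymbol x|$. So the log density of $\boldsymbol Y$ has a bounded gradient. The tails of $\boldsymbol Y$ are exponential, and we take $w=1$ and the cubes meeting $[-c_C\Lambda,c_C\Lambda]^d$.

In the other two cases we may take $\boldsymbol Y=\boldsymbol Z+V\boldsymbol 1$, where $\boldsymbol Z$ is max-stable with standard Gumbel marginals and $V$ is independent of $\boldsymbol Z$. For an extreme-value copula, $V=0$. For an Archimedean copula, the $Z_i$ are independent and $e^V$ is the frailty variable (Marshall and Olkin, 1988).

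The componentwise maximum $\boldsymbol M_j$ of $j$ independent copies of $\boldsymbol Z$ is distributed as $\boldsymbol Z+(\log j)\boldsymbol 1$. Among $d+1$ copies, at least one can be deleted without changing the maximum. Hence $\Pr\{\boldsymbol M_{d+1}\in B\}\le(d+1)\Pr\{\boldsymbol M_d\in B\}$ for every Borel set $B$. After conditioning on $V$, this is the second condition in (5.1) with $w=\log(1+1/d)$ and $b=d+1$. Take the cubes meeting

$$
\{\boldsymbol y:\ |y_1|\le R,\ \ |y_i-y_1|\le c\Lambda\text{ for all }i\}.
$$

For $c$ and $R$ large enough, the first condition in (5.1) holds. The number of chains is $O(\Lambda^{d-1})$ whatever the value of $R$. □

The index also identifies problems for which logarithmic efficiency is impossible. Let $\boldsymbol X$ be uniform on the triangle $\{x_1,x_2>0,\ x_1+x_2<1\}$, and take the loss $x_1+x_2$ with $\gamma\uparrow1$. Then $l=1-\gamma^2$. The points of a safe set may be moved up to the line $x_1+x_2=\gamma$. Any $n$ such points leave $n+1$ safe triangles uncovered, whose legs sum to $\gamma$. Their total probability is at least $\gamma^2/(n+1)$, with equality for equal spacing. Hence $\kappa$ is of order $l^{-1/2}$. By Theorem 4, every reliable procedure needs at least $l^{-1/2}/(c\Lambda)$ evaluations in expectation on this loss. By Theorem 1, Algorithm 1 attains this order up to logarithmic factors.

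## 6. Conclusion

For black-box increasing losses under a known copula, with fixed dimension and accuracy, the best possible competitive exponent is $\lfloor d/2\rfloor$. It is attained by an unbiased scheme whose only tuning parameter is the desired variance. The covering index determines the optimal number of evaluations up to logarithmic factors when $d\le3$. In every fixed dimension, it determines whether a reliable procedure can be logarithmically efficient.

The lower bounds do not restrict methods that rely on a formula for the loss and need not be valid for other losses. Our operation count assumes that the copula can be evaluated, and sampled on rectangles, exactly. We have not optimized the powers of $\Lambda$ or tested the scheme numerically. Finding the optimal logarithmic factors, and the optimal dependence on a vanishing error tolerance, remains open.
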